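# Mode Counting: What a Behavior Prior Is Worth in Online RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning (RL) with a pretrained base policy is often described as selecting one of the base policy's modes and refining it locally. Standard guarantees do not reflect this description. They scale with the inverse probability of good actions or with a covering number, and both can be exponential in the action dimension. We show that the description applies to every base policy and that one quantity governs its cost. The *mode count* $M$ is the largest number of action sets that each have base probability at least $q$ and lie at least $\rho$ apart. First, every action distribution can be partitioned into $M$ concentrated pieces of width $O(\rho\log\log M)$, and this factor is sharp. Second, with $S$ states, horizon $H$, and transitions that are Lipschitz in the action, matching the best $q$-fraction of base actions to accuracy $\varepsilon$ takes $\widetilde\Theta(SHM/\varepsilon^2)$ episodes, where $\rho$ is of order $\varepsilon$. Third, a distance-based behavior regularizer needs only $\widetilde O(M)$ reference actions from a reweighted base policy, in any dimension. Without reweighting, about $N$ references suffice if and only if the base policy is a mixture of concentrated modes of weight $\Omega(1/N)$, up to explicit changes of scale.

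## 1 Introduction

A pretrained base policy can greatly reduce the interaction that online RL needs. Many methods use it by drawing a few reference actions and keeping the actor near one of them (Silver et al., 2018; Fujimoto et al., 2019). Xu et al. (2026) identify two sources of improvement in this scheme, *mode selection* and *local refinement*, and design Geometric Support Behavior Regularization (GSBR) to allow both. In their experiments eight references are enough, even for 70-dimensional action chunks.

Their analysis does not account for this. It requires the references to fill the support of the base policy, which in general takes exponentially many samples in the dimension. Analyses based on coverage avoid the dimension, but require the base policy to sample a good action outright. Neither approach says what a mode is. This leaves a basic question open: *which property of a base policy determines how cheaply it can be improved?*

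Our starting point is that a reference does not have to be near a particular good action. It only has to be near the *set* of good actions. Two samples from a high-dimensional Gaussian are far apart, yet almost every sample is close to any fixed set of non-negligible probability. We therefore count well-separated sets instead of well-separated points, and we call a piece of the base policy a mode if it does not contain two such sets.

Our contributions are:

1. A structure theorem that turns this count into a task-independent partition into modes, with a sharp $\log\log$ loss (Theorem 4.1 and Proposition 5.1).
2. Matching upper and lower bounds on the number of episodes that RL needs with a given base policy (Theorem 4.3).
3. A dimension-free guarantee for GSBR in arbitrary MDPs, with a converse showing that a few base-policy samples suffice only if the base policy consists of a few heavy modes (Theorems 4.4 and 4.5).

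None of these results assumes a density, a parametric form, or a bound on the dimension.

## 2 Related Work

**Behavior constraints and coverage.** Xu et al. (2026) bound the difference between their sampled penalty and the squared distance to the true support. The bound is informative once $N$ exceeds the inverse of the smallest probability of a small ball centered in the support. For language models, Huang et al. (2025) and Foster et al. (2025) show that the required number of base-policy samples is governed by coverage, that is, by the likelihood ratio of the target policy. We identify when the geometry of the action space removes both requirements.

**Continuous and infinite action sets.** Lipschitz bandits have complexity controlled by covering numbers (Kleinberg et al., 2019). Finding an arm in the best $q$-fraction of a given distribution costs about $1/(q\varepsilon^2)$ samples (Aziz et al., 2018). The mode count refines both quantities and can be exponentially smaller than either. Our guide distributions are analogous to the maximin distributions of Hanneke and Wang (2024), which for general reward classes determine sample complexity only up to an exponential gap. In our setting the bounds match. The lower bound uses the change-of-measure argument of Auer et al. (2002).

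**Concentration with several sets.** The mode count is the inverse of Gromov's (1999) separation distance. Funano and Shioya (2013) show that a sequence of spaces whose $(K+1)$-fold separation tends to zero splits asymptotically into at most $K$ concentrated pieces. Funano (2013) obtains quantitative separation bounds under nonnegative curvature, losing a constant factor for each set. Starting from spectral assumptions, Gozlan and Herry (2020) prove concentration around a union of $K$ sets, and Oveis Gharan and Trevisan (2014) partition a graph into expanders with a loss polynomial in $K$. To our knowledge, Theorem 4.1 is the first sharp partition theorem that assumes only a separation bound. Its growth argument is related to Indyk's (2001) method for nearest-neighbor search in the sup norm. The example showing sharpness adapts a distribution of Andoni et al. (2008).

## 3 Preliminaries

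**Reinforcement learning.** We consider episodic MDPs with horizon $H$, transitions $P_t(\cdot\mid s,a)$, and a terminal reward $z(s_{H+1})\in[0,1]$, such as a success indicator. The return is $J(\pi)=\mathbb E_\pi z(s_{H+1})$.

Actions lie in a complete separable metric space $(\mathcal A,d)$, for example $\mathbb R^m$ with any norm. All sets are Borel, and all distributions depend measurably on the state. We write $d(A,A')$ for the infimum of distances between two sets, and $A^{+r}=\{a:d(a,A)\le r\}$. The letters $c,C$ denote positive universal constants, and $\Lambda_K=\log\log(8K)$.

**Behavior-regularized actor–critic RL.** Let $\pi_\beta$ be the base policy, and let $\mu$ denote its action distribution at a given step and state. The actor $\hat\pi$ observes references $\mathcal B=(b_1,\dots,b_N)$. GSBR trains it to maximize $Q^{\hat\pi}-\alpha\ell$, where $\alpha>0$ and
$$\ell(a,\mathcal B)=\big[\min_i d(a,b_i)-r_{\mathcal B}\big]_+^2 .$$
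The radius $r_{\mathcal B}\ge0$ may depend on the references.

We call $\hat\pi$ *$\varepsilon$-stationary* if, for all $t,s,\mathcal B$ and $a$,
$$\mathbb E_{a'\sim\hat\pi_t(\cdot\mid s,\mathcal B)}\big[Q_t^{\hat\pi}(s,a')-\alpha\ell(a',\mathcal B)\big]\ge Q^{\hat\pi}_t(s,a)-\alpha\ell(a,\mathcal B)-\varepsilon/H. \tag{1}$$
For a critic with values in $[0,1]$, an action farther than $r_{\mathcal B}+\alpha^{-1/2}$ from the references is never a maximizer. An actor that maximizes the regularized objective of such a critic therefore satisfies (1) whenever the critic has error at most $\varepsilon/(2H)$ within that distance.

**Modes and mode counts.** For $q\in(0,1]$ and $\rho>0$, the *mode count* is
$$M_\mu(q,\rho)=\max\{k:\ \exists A_1,\dots,A_k \text{ with }\mu(A_i)\ge q\text{ and }d(A_i,A_j)\ge\rho\text{ for }i\ne j\}.$$
A finite measure $\lambda$ is a *$(p,\Delta)$-mode* if $d(A,A')\le\Delta$ whenever $\lambda(A),\lambda(A')\ge p$. We call $\Delta$ its width, which can be far smaller than its diameter. For such a mode,
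$$\lambda(A)\ge p\quad\Longrightarrow\quad\lambda(\mathcal A\setminus A^{+\Delta})\le p\quad\text{and}\quad\lambda(A^{+\Delta})\ge\tfrac12\lambda(\mathcal A). \tag{2}$$
The first inequality holds because each set $\{d(\cdot,A)\ge\Delta+1/j\}$ has mass less than $p$. The second then follows from $\lambda(A^{+\Delta})\ge p$.

Finally, a probability measure $\bar\mu$ is a *$(q,\Delta,K)$-guide* for $\mu$ if $\bar\mu(A^{+\Delta})\ge1/K$ whenever $\mu(A)\ge q$.

## 4 Mode Counting for Behavior Priors

Section 4.1 relates the mode count to the structure of the base policy. Sections 4.2 and 4.3 show that it determines the number of episodes and the number of references. Full proofs are in Appendix A.

### 4.1 Partitioning a base policy into modes

Suppose $\mu$ is a sum of $K$ measures that are $(p,\Delta)$-modes. A set of mass $Kp$ has mass at least $p$ in one of them, so $M_\mu(Kp,\rho)\le K$ for every $\rho>\Delta$. Our first theorem is the converse.

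**Theorem 4.1 (Mode partition).** *If $M_\mu(q,\rho)\le K$ for an integer $K\ge1$, then $\mathcal A$ can be partitioned into at most $K$ sets such that the restriction of $\mu$ to each is a $(32K^2q,\ 22\Lambda_K\rho)$-mode.*

The partition does not depend on the task. By (2), for any set of good actions with probability at least $32K^3q$, one part lies within $22\Lambda_K\rho$ of that set, up to mass $32K^2q$. Choosing this part is mode selection, and covering the remaining distance is local refinement.

Some modes may be rare under $\mu$. Reweighting corrects this without the factor $\Lambda_K$.

**Lemma 4.2 (Reweighting).** *Every $\mu$ has a $(q,\rho,4M_\mu(q/2,\rho))$-guide $\bar\mu$ with $\bar\mu\le\mu/q$.*

### 4.2 The number of episodes

Consider all MDPs with $S\ge2$ states whose transitions satisfy
$$\mathrm{TV}\big(P_t(\cdot\mid s,a),P_t(\cdot\mid s,a')\big)\le d(a,a')/H. \tag{3}$$
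Any other Lipschitz constant can be absorbed into $d$.

The benchmark is an agent that always obtains an action from the best $q$-fraction of the base policy. Set $V^q_{H+1}=z$ and
$$Q^q_t(s,a)=\mathbb E_{s'\sim P_t(\cdot\mid s,a)}V^q_{t+1}(s'),\qquad V^q_t(s)=\max\{v:\mu(Q^q_t(s,\cdot)\ge v)\ge q\}.$$
Let $J^q=\mathbb EV_1^q(s_1)$. Since $\mu(Q^q_t>V^q_t)\le q$, a policy whose density relative to $\pi_\beta$ is at most $L$ at every step has return at most $J^q+HLq$.

Let $n^\star(q,\varepsilon)$ be the least number of episodes after which some algorithm outputs a Markov policy with expected return at least $J^q-\varepsilon$ in every such MDP. The algorithm knows $\pi_\beta$ and may play arbitrary actions. Write $M_-$ and $M_+$ for the minimum and maximum of $M_\mu$ over steps and states.

**Theorem 4.3 (Episode complexity).** *For every base policy, every $q\in(0,1]$, and $0<\varepsilon\le1/400$,*
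$$c\,\frac{SH\,\big(M_-(q,200\varepsilon)-1\big)}{\varepsilon^2}\ \le\ n^\star(q,\varepsilon)\ \le\ \widetilde O\!\left(\frac{SH\,M_+(q/2,\varepsilon/2)}{\varepsilon^2}\right).$$
*The notation $\widetilde O$ hides only powers of logarithms of $S$, $H$, $M_+$, and $1/\varepsilon$.*

When the mode counts are at least two and comparable across states, the bounds match up to logarithms and constant changes of scale. The lower bound holds separately for each base policy, so no regularizer or algorithm can avoid it.

### 4.3 The number of reference actions

We now allow arbitrary state spaces and drop assumption (3).

**Theorem 4.4 (Reference complexity).**

*(a) At each step and state, independently draw $b_1,b_2$ from $\mu$ and $b_3,\dots,b_N$ from a $(q,\Delta,K)$-guide for $\mu$. Suppose $r_{\mathcal B}\ge r\ge0$. Let $\pi$ be any policy whose trajectory distribution has density at most $e^\kappa$ relative to that of $\pi_\beta$. Then every $\varepsilon$-stationary actor satisfies*
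$$J(\hat\pi)\ \ge\ J(\pi)-Hqe^{\kappa}-\kappa\,e^{-(N-2)/K}-\kappa\,\alpha[\Delta-r]_+^2-\varepsilon. \tag{4}$$

*(b) Suppose an actor always stays within $\Delta>0$ of one of $N$ references whose joint distribution does not depend on the task. Suppose it earns at least $1/2$ in every one-step task with reward $\mathbf 1_A$, where $\mu(A)\ge q$. Then $N\ge M_\mu(q,3\Delta)/2$. If each reference has distribution $\mu$, then $\mu$ is its own $(q,\Delta,2N)$-guide.*

The first error term in (4) accounts for actions too rare for the guide. The second is the cost of missing a mode, and the third is the cost of refinement. These last two are multiplied by $\kappa$ and not by the horizon. The case $r=0$ includes the quantile radius of Xu et al. (2026).

With Lemma 4.2, Theorem 4.4 shows that the mode count is the right number of references when reweighting is allowed. GSBR as published draws all references from $\mu$, so the relevant condition is that $\mu$ is its own guide. If $\mu$ is a mixture of probability measures that are $(q,\Delta)$-modes, with weights at least $w$, then (2) shows that $\mu$ is its own $(q,\Delta,2/w)$-guide. The next theorem shows that these are essentially the only examples.

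**Theorem 4.5 (Few samples imply few heavy modes).** *Let $K\ge2$ be an integer and let $R:(0,1]\to(0,\infty)$ be nonincreasing. Suppose $\mu$ is its own $(q,R(q),K)$-guide for every $q$. Then $\mu=\sum_iw_i\mu_i$ for probability measures $\mu_i$ and weights $w_i\ge1/(2K)$ such that, simultaneously for all $p\in(0,1]$, each $\mu_i$ is a $(p,\Delta_p)$-mode with*
$$\Delta_p=6R\Big(\frac p{10K}\Big)+C\Lambda_K\,R\Big(\frac1{128K^5}\Big).$$

Taking $K=2N$, if $N$ base-policy samples suffice for one-step tasks, then the base policy has at most $4N$ modes, each of weight at least $1/(4N)$. A single decomposition serves tasks of every difficulty. For instance, $R(q)=\sigma\sqrt{\log(e/q)}$ gives modes with Gaussian concentration:
$$\Delta_p\le C\sigma\big(\sqrt{\log(e/p)}+\Lambda_K\sqrt{\log K}\big).$$

## 5 Examples and Sharpness

**How does the mode count compare with earlier measures?** It is at most $1/q$ and at most the $\rho$-packing number of the support, and it can be far smaller than both.

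A Gaussian on Euclidean $\mathbb R^m$ with covariance at most $\sigma^2I$ is a $(q,2\sigma\sqrt{2\log(1/q)})$-mode (Talagrand, 1996). A mixture of $K$ such Gaussians therefore has $M_\mu(q,3\sigma\sqrt{\log(1/q)})\le K$ for $q<1$. Take covariances $\sigma^2I$, $q=e^{-m/100}$, and $\rho=0.3\sigma\sqrt m$. The mode count is at most $K$. Both $1/q$ and the number of $\rho$-balls needed to cover half the mass are exponential in $m$.

**How much can GSBR improve such a base policy?** Suppose each action distribution is a mixture of these Gaussians with weights at least $w$. Consider deterministic dynamics, a fixed initial state, and a binary reward that the base policy earns with probability $p\le1/e$. Conditioning the base policy on success gives a policy with return 1 and $\kappa=\log(1/p)$.

For $\delta\in(0,1)$, apply (4) with $q=p\delta/H$ and $r=0$. We obtain $J(\hat\pi)\ge1-3\delta-\varepsilon$ whenever
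$$N\ge2+\frac2w\log\frac{\log(1/p)}\delta,\qquad\alpha\le\frac{\delta}{8\sigma^2\log(1/p)\,\log(H/(p\delta))}.$$
Neither condition involves the dimension, and $N$ does not involve the horizon. Selection without refinement needs $N=\Omega(1/p)$ even when $H=1$.

**Is the factor $\log\log K$ necessary?** It is, even if the mass threshold in Theorem 4.1 is relaxed by any fixed power of $K$.

**Proposition 5.1.** *For every integer $K\ge4$ there is a probability measure $\mu$ on some $(\mathbb R^m,\|\cdot\|_\infty)$ with the following properties.*

1. *For every $L\ge1$, $M_\mu(K^{-L},\,4\lceil\log_2L\rceil+1)\le K$.*
2. *If $\mu$ is a sum of $K$ measures that are $(1/(2K^2),\Delta)$-modes, then $\Delta\ge\lfloor\log_2\log_2K\rfloor$.*

## 6 Conclusions

The mode count measures what a behavior prior is worth. It determines the number of concentrated pieces of the base policy, the number of episodes needed to improve it, and the number of references a geometric regularizer needs. In particular, a few references can be enough without approximating the support.

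The results have several limitations. The partition and the reweighting are shown to exist, but we do not compute them efficiently from samples. Theorem 4.3 assumes finitely many states and Lipschitz transitions. Theorem 4.4 concerns approximate fixed points of actor–critic training and does not address convergence to them. We do not know whether $\log\log K$ is necessary for the Euclidean norm.

## A Appendix

### A.1 Proof of Theorem 4.1

Let $M(W)$ be the largest number of subsets of $W$ that have mass at least $q$ and are pairwise at least $\rho$ apart. Then $1\le M(W)\le K$ whenever $\mu(W)\ge q$, and
$$M(T)+M(T')\le M(W)\qquad\text{if }T,T'\subseteq W\text{ and }d(T,T')\ge\rho. \tag{5}$$
Fix $W$ with $\mu(W)\ge16K^2q$. We find a mode inside $W$ whose removal decreases $M(W)$.

**Step 1: a concentrated core.** Put $\delta=1/(32K)$. Among subsets of $W$ with mass at least $q$, choose $U$ so that $M(U)/\sqrt{\mu(U)}$ is within a factor $1+\delta$ of the infimum. Comparing $U$ with $W$ gives
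$$\mu(U)\ge\frac{\mu(W)}{(1+\delta)^2K^2}\ge\frac{\mu(W)}{2K^2}\ge8q. \tag{6}$$
If $T\subseteq U$ has mass at least $q$ and $\tau=\mu(T)/\mu(U)$, then comparing $U$ with $T$ gives
$$\frac{M(T)}{M(U)}\ge\max\Big\{\frac1K,\frac{\sqrt\tau}{1+\delta}\Big\}\ge\max\Big\{\frac1K,\sqrt\tau\Big\}-\delta. \tag{7}$$

Let $h=2+\lfloor\log_{4/3}\log_2(2K)\rfloor$. We claim that $\mu|_U$ is a $(q,2h\rho)$-mode. Suppose instead that $A,A'\subseteq U$ have mass at least $q$ and $d(A,A')>2h\rho$. Put $T_j=U\cap A^{+j\rho}$ and $\tau_j=\mu(T_j)/\mu(U)$.

For $0\le j<h$, the sets $T_j\supseteq A$ and $U\setminus T_{j+1}\supseteq A'$ have mass at least $q$ and are at least $\rho$ apart. Apply (5) and (7) to them, and use $\sqrt{1-\tau}\ge1-\tau$. This yields
$$\tau_{j+1}\ge\max\{1/K,\sqrt{\tau_j}\}-2\delta .$$
In particular $\tau_1\ge1/(2K)$. For $\tau\in[1/(2K),1/2]$ we have
$$\sqrt\tau-\tau^{3/4}\ge\frac{1-2^{-1/4}}{2K}\ge2\delta.$$
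Thus $\tau_{j+1}\ge\tau_j^{3/4}$ whenever $1\le j<h$ and $\tau_j\le1/2$. The sequence $\tau_j$ is nondecreasing and $(3/4)^{h-1}\log_2(2K)<1$, so $\tau_h>1/2$.

The same argument applies to $A'$. Hence the $h\rho$-neighborhoods of $A$ and $A'$ intersect, a contradiction.

**Step 2: absorbing a neighborhood.** The whole neighborhood of $U$ need not be a mode, because a tiny part of $U$ may have many neighbors. We therefore trim $U$ first. Put $b=8K^2$, and choose $T\subseteq U$ so that
$$\Psi(T)=\mu(W\cap T^{+\rho})+b\,\mu(U\setminus T)$$
is within $bq$ of its infimum over subsets of $U$. Since $\Psi(U)\le\mu(W)$, (6) gives $\mu(U\setminus T)\le\mu(U)/4+q$. Thus $\mu(T)\ge q$.

Let $Y=W\cap T^{+\rho}$. By (5), $M(W\setminus Y)\le M(W)-1$.

Now take $A\subseteq Y$ with $\mu(A)\ge2bq$. The $\rho$-neighborhood of $T'=T\setminus A^{+2\rho}$ does not meet $A$, so
$$\Psi(T)-bq\le\Psi(T')\le\Psi(T)-\mu(A)+b\,\mu(T\cap A^{+2\rho}).$$
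It follows that $\mu(U\cap A^{+2\rho})\ge q$. Applying this to two subsets of $Y$ and using Step 1 shows that $\mu|_Y$ is a $(16K^2q,(2h+4)\rho)$-mode.

**Step 3: iteration.** Start with $W=\mathcal A$, and replace $W$ by $W\setminus Y$ as long as $\mu(W)\ge16K^2q$. There are at most $K$ rounds. Add the remainder to the first part, which raises its mass threshold to $32K^2q$. If there were no rounds, that threshold exceeds 1 and the trivial partition works. Finally, $2h+4\le10.6+7\Lambda_K\le22\Lambda_K$. ∎

### A.2 Proof of Lemma 4.2

Let $K=M_\mu(q/2,\rho)$. Every average of conditional distributions $\mu(\cdot\mid A_i)$ with $\mu(A_i)\ge q$ is bounded by $\mu/q$. Suppose no such average is a $(q,\rho,4K)$-guide. Starting from $A_1=\mathcal A$, we can then choose sets $A_2,\dots,A_{2K}$ of mass at least $q$ with
$$\frac1{j-1}\sum_{i<j}\mu(A_j^{+\rho}\mid A_i)<\frac1{4K}.$$
The sets $A_i'=A_i\setminus\bigcup_{j>i}A_j^{+\rho}$ are pairwise at least $\rho$ apart, and
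$$\sum_i\mu(A_i\setminus A_i'\mid A_i)<\sum_{j=2}^{2K}\frac{j-1}{4K}<\frac K2.$$
Fewer than $K$ of the sets lose half their mass. At least $K+1$ therefore have mass at least $q/2$, contradicting the definition of $K$. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** We use the following consequence of Zhang et al. (2024, Theorem 1), with rewards rescaled. In an episodic MDP with $S$ states, $k$ actions, horizon $H$, step-dependent transitions, and nonnegative rewards summing to at most 1, expected regret $\widetilde O(\sqrt{SkHn})$ over $n$ episodes is achievable with Markov policies. Returning the policy of a uniformly random episode gives expected suboptimality $\varepsilon/4$ after $\widetilde O(SkH/\varepsilon^2)$ episodes.

Let $K=M_+(q/2,\varepsilon/2)$. For each $(t,s)$, independently draw $k=\lceil4K\log(4H/\varepsilon)\rceil$ actions from the guide of Lemma 4.2 with $\rho=\varepsilon/2$.

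The set $\{Q^q_t(s,\cdot)\ge V^q_t(s)\}$ has base probability at least $q$. Except with probability $\varepsilon/(4H)$, a drawn action therefore lies within $\varepsilon/2$ of it. By (3), $Q^q_t(s,\cdot)$ is $1/H$-Lipschitz, so this action has value at least $V^q_t(s)-\varepsilon/(2H)$.

Let $\pi$ choose the drawn action with the largest $Q^q_t$. Under $\pi$, the state $s_t$ is independent of the draws for step $t$. Telescoping gives
$$J^q-\mathbb EJ(\pi)=\sum_t\mathbb E\big[V_t^q(s_t)-Q_t^q(s_t,a_t)\big]\le\tfrac34\varepsilon .$$
Running the cited algorithm on the drawn actions proves the upper bound.

**Lower bound.** Put $\eta=100\varepsilon\le1/4$ and $K=M_-(q,2\eta)$. We may assume $K\ge2$. Use one absorbing goal state with reward 1 and $S-1$ ordinary states with reward 0. The initial state is a uniformly random ordinary state.

At each step $t$ and ordinary state $s$, choose $K$ sets $A_i$ of base probability at least $q$ that are pairwise at least $2\eta$ apart. The functions $g_i=[\eta-d(\cdot,A_i)]_+$ are 1-Lipschitz and are positive on disjoint sets. Draw indices $\theta(t,s)\in\{1,\dots,K\}$ independently and uniformly. Action $a$ leads to the goal with probability $(\frac12+g_{\theta(t,s)}(a))/H$, and otherwise to a uniformly random ordinary state.

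This MDP satisfies (3). Every action in $A_{\theta(t,s)}$ is optimal, so $J^q$ is the optimal return. From any ordinary state, every policy avoids the goal with probability at least $1/4$.

For the output policy $\pi$, put $u_i(t,s)=\mathbb E_{a\sim\pi_t(\cdot\mid s)}g_i(a)/\eta$, so that $\sum_iu_i\le1$. The policy visits $(t,s)$ with probability at least $1/(4(S-1))$. Its expected optimality gap there is at least $\eta(1-u_{\theta(t,s)})/(4H)$. The performance difference identity (Kakade and Langford, 2002) gives
$$J^q-J(\pi)\ge\frac{\eta}{16H(S-1)}\sum_{t,s}\big(1-u_{\theta(t,s)}(t,s)\big). \tag{8}$$

Fix $(t,s)$ and all other indices. Let $\mathbb P_i$ be the distribution of the $n$ training episodes and the output when $\theta(t,s)=i$. Let $\mathbb P_0$ be the same distribution with $g_{\theta(t,s)}$ replaced by zero. Let $n_i$ count visits to $(t,s)$ at which $g_i(a)>0$. Then $\sum_i\mathbb E_0n_i\le n/(S-1)$.

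The chain rule and the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le 8\eta^2\,\mathbb E_0n_i/H.$$
By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_i\mathbb E_iu_i\le\frac1K+\sqrt{\frac{4\eta^2n}{HK(S-1)}} .$$
If $n\le(S-1)HK/(64\eta^2)$, this is at most $3/4$. By (8), the suboptimality averaged over $\theta$ is then at least $\eta/64>\varepsilon$. ∎

### A.4 Proof of Theorem 4.4

**(a)** As in Marton's (1996) method, we charge the loss at each step to the KL divergence at that step.

Fix a step $t$ and a history ending in $s$. Let $\nu$ be the action distribution of $\pi$ there, and put $k_t=\mathrm{KL}(\nu\|\mu)$. Consider a set $A$ with $x=\mu(A)$. The variational formula for KL and the inequality $e^y\le1+y+y^2$ for $y\le1$ give
$$\nu(A)-x\le k_t+\log\mathbb E_\mu e^{\mathbf 1_A-x}\le k_t+x(1-x).$$
Equivalently, $\nu(A)\le1-(1-x)^2+k_t$.

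Write $Q=Q^{\hat\pi}_t(s,\cdot)$ and $Y=\max\{Q(b_1),Q(b_2)\}$. Taking $A=\{Q>u\}$ shows that
$$\nu(Q>u)-\Pr(Y>u)\le k_t\qquad\text{for all }u. \tag{9}$$
Integrating over $u\in[0,1]$ gives $\mathbb E_\nu Q-\mathbb EY\le k_t$.

Let $v$ be the largest number with $\mu(Q\ge v)\ge q$, so that $\mu(Q>v)\le q$. Put $\omega_t=\nu(Q>v)$ and $\xi=\alpha[\Delta-r]_+^2$. Consider the difference
$$\nu(Q>u)-\Pr(\max\{Y,v-\xi\}>u).$$
It is nonpositive for $u<v-\xi$, at most $k_t$ on $[v-\xi,v)$ by (9), and at most $\omega_t$ for $u\ge v$. Hence
$$\mathbb E_\nu Q-\mathbb E\max\{Y,v-\xi\}\le\omega_t+k_t\xi.$$

By (1) and $\ell\ge0$, the actor's expected $Q$-value given $\mathcal B$ is always at least $Y-\varepsilon/H$. It is at least $\max\{Y,v-\xi\}-\varepsilon/H$ if one of $b_3,\dots,b_N$ lies in $\{Q\ge v\}^{+\Delta}$. This event is independent of $Y$ and fails with probability at most $e^{-(N-2)/K}$. Therefore
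$$\mathbb E_\nu Q-V^{\hat\pi}_t(s)\le\omega_t+k_t\big(\xi+e^{-(N-2)/K}\big)+\varepsilon/H. \tag{10}$$

Sum (10) over $t$ and take expectations under $\pi$. The left side becomes $J(\pi)-J(\hat\pi)$. The chain rule gives $\sum_t\mathbb E_\pi k_t\le\kappa$.

It remains to bound $\omega_t$. Let $L_t$ be the likelihood ratio of $\pi$ to $\pi_\beta$ after $t$ actions, with $L_0=1$. It is a conditional expectation of $L_H$ under $\pi_\beta$, so $L_t\le e^\kappa$ almost surely. Thus $d\nu/d\mu\le e^\kappa/L_{t-1}$ for almost every history under $\pi$, and $\omega_t\le qe^\kappa/L_{t-1}$. Since $\mathbb E_\pi[1/L_{t-1}]\le1$, we obtain $\sum_t\mathbb E_\pi\omega_t\le Hqe^\kappa$. This proves (4).

**(b)** Whenever $\mu(A)\ge q$, the set $A^{+\Delta}$ must contain a reference with probability at least $1/2$. Sets at least $3\Delta$ apart have disjoint $\Delta$-neighborhoods. Counting the expected number of references in these neighborhoods gives $N\ge M_\mu(q,3\Delta)/2$. If each reference has distribution $\mu$, a union bound gives $N\mu(A^{+\Delta})\ge1/2$. ∎

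### A.5 Proof of Theorem 4.5

We use the following form of Strassen's theorem. Let $\lambda,\lambda'$ be finite measures with $\lambda(A)\le\lambda'(A^{+r})+u$ for all $A$. Then some measure on $\{(x,y):d(x,y)\le r\}$ has marginals bounded by $\lambda$ and $\lambda'$ and total mass at least $\lambda(\mathcal A)-u$.

For equal total masses this is Theorem 11.6.2 of Dudley (2002). The general case follows by truncating $d$ at $r+1$ and adding two points at distance $r+1$ from all others. Give one of them mass $\lambda'(\mathcal A)$ under $\lambda$, and the other mass $\lambda(\mathcal A)$ under $\lambda'$.

**Step 1: a distance between parts.** Put
$$q_0=\frac1{128K^5},\qquad p_0=32K^2q_0=\frac1{4K^3},\qquad R_0=R(q_0).$$
Sets of mass at least $q_0$ that are at least $3R_0$ apart have disjoint $R_0$-neighborhoods, each of mass at least $1/K$. Hence $M_\mu(q_0,3R_0)\le K$. Theorem 4.1 partitions $\mathcal A$ into at most $K$ sets $Y_j$ on which $\mu$ is a $(p_0,\Gamma)$-mode, where $\Gamma=66\Lambda_KR_0\ge R_0$.

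Discard the parts of mass less than $2Kp_0$. For the others define
$$D(j,l)=\sup\{d(T,T'):T\subseteq Y_j,\ T'\subseteq Y_l,\ \mu(T),\mu(T')\ge p_0\}.$$
This is finite, because all such sets meet a fixed ball of mass greater than $1-p_0$. Also $D(j,j)\le\Gamma$.

The function $D$ satisfies the triangle inequality. To see this, take $T\subseteq Y_j$ and $T'\subseteq Y_{j'}$ of mass at least $p_0$. As in (2), all but mass $p_0$ of $Y_l$ lies within $D(j,l)$ of $T$, and likewise for $T'$. Since $\mu(Y_l)>2p_0$, some point satisfies both conditions. Thus $d(T,T')\le D(j,l)+D(l,j')$.

**Step 2: trimming.** For each pair $j\ne l$, choose $T,T'$ as in the definition of $D(j,l)$ with $d(T,T')\ge D(j,l)-\Gamma$. Delete the points of $Y_j$ outside $T^{+\Gamma}$ and the points of $Y_l$ outside $(T')^{+\Gamma}$. By (2), each deletion removes mass at most $p_0$.

The remaining sets $Z_j$ have mass at least $Kp_0\ge q_0$ and satisfy
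$$D(j,l)\le d(Z_j,Z_l)+3\Gamma\qquad\text{for all }j,l. \tag{11}$$
Their union $G$ omits mass at most $2K^2p_0=1/(2K)$. Consequently,
$$\mu(A)\ge q\quad\Longrightarrow\quad\mu(G\cap A^{+R(q)})\ge\frac1{2K}. \tag{12}$$

**Step 3: grouping.** Apply (12) to $Z_j$ with $q=q_0$ and use (11). The sets $Z_l$ with $D(j,l)\le4\Gamma$ then have total mass at least $1/(2K)$.

Choose a maximal family of indices with pairwise $D$-distances greater than $8\Gamma$, and assign every index to a nearest member of this family. An index within $4\Gamma$ of a member is assigned to that member. Taking unions of the corresponding $Z_j$ partitions $G$ into groups $G_i$ of mass at least $1/(2K)$. Any two indices in a group have $D$-distance at most $16\Gamma$.

**Step 4: each group is a mode at every threshold.** Let $A,A'\subseteq G_i$ have mass at least $q$, and put $r=R(q)$. By (12), there is an index $l$ with
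$$\mu(Z_l\cap A^{+r})\ge1/(2K^2)\ge p_0.$$
Some $Z_j$ in the group has $d(Z_l,Z_j)\le r$, so $D(l,j)\le r+3\Gamma$ by (11). Choose $l'$ in the same way for $A'$. The triangle inequality gives $D(l,l')\le2r+22\Gamma$. This bounds the distance between $Z_l\cap A^{+r}$ and $Z_{l'}\cap(A')^{+r}$, so
$$d(A,A')\le4R(q)+22\Gamma. \tag{13}$$

**Step 5: attaching the omitted mass.** Let $u_j=2^{-j}/(2K)$ and $\lambda_0=\mu|_{\mathcal A\setminus G}$. Suppose $\lambda_{j-1}\le\mu$ has mass at most $u_{j-1}$. For every $A$,
$$\lambda_{j-1}(A)\le2^{1-j}\mu(G\cap A^{+R(u_j)})+u_j.$$
This is immediate if $\mu(A)<u_j$, and follows from (12) otherwise.

By Strassen's theorem, we can move all but mass $u_j$ of $\lambda_{j-1}$, by distance at most $R(u_j)$, onto a measure bounded by $2^{1-j}\mu|_G$. Call the unmoved part $\lambda_j$ and continue.

Combine all these moves with the identity on $G$. We obtain a random pair $(X,X')$ in which $X\sim\mu$ and the distribution of $X'$ is at most $3\mu|_G$. Moreover,
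$$\Pr\big(d(X,X')>R(q)\big)\le2q\qquad\text{for all }q\in(0,1]. \tag{14}$$
Indeed, the stages with $u_j\ge q$ move mass by at most $R(q)$, and they leave mass less than $2q$.

Let $w_i=\Pr(X'\in G_i)\ge\mu(G_i)\ge1/(2K)$, and let $\mu_i$ be the distribution of $X$ given $X'\in G_i$. Then $\mu=\sum_iw_i\mu_i$.

Suppose $\mu_i(A)\ge p$, and put $q=p/(10K)$. Then $\Pr(X\in A,X'\in G_i)\ge5q$. By (14), $\Pr(X'\in G_i\cap A^{+R(q)})\ge3q$, so $\mu(G_i\cap A^{+R(q)})\ge q$. Applying (13) to two such neighborhoods shows that $\mu_i$ is a $(p,6R(q)+22\Gamma)$-mode. ∎

### A.6 Proof of Proposition 5.1

Let $\gamma$ be the distribution on $\{0,1,2,\dots\}$ with tails $F(j)=\gamma([j,\infty))=2^{-2^j}$ for $j\ge1$. Note that $\gamma(\{j-1\})\ge3F(j)$ for all $j\ge1$. Take $\mu=\gamma^{\otimes m}$ with $m=\lceil2K^2\log K\rceil$.

**Property 1.** We first show that $\gamma(A^{+2})\ge\sqrt{\gamma(A)}$ for every nonempty set $A$ of nonnegative integers. If $a=\min A\ge2$, then
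$$\gamma(A^{+2})\ge\gamma(\{a-2\})\ge F(a-1)=\sqrt{F(a)}\ge\sqrt{\gamma(A)}.$$
If $a\le1$, let $j$ be the least nonnegative integer outside $A^{+2}$. If there is none, the claim is trivial. Otherwise $j\ge3$ and $j-1\notin A$, so
$$\gamma(A)\le1-3F(j)\le(1-F(j))^2\le\gamma(A^{+2})^2.$$

For $f\ge0$ let $f^*(x)=\max_{|y-x|\le2}f(y)$. Integrating over level sets gives
$$\|f\|_{L^2(\gamma)}\le\int_0^\infty\sqrt{\gamma(f>u)}\,du\le\|f^*\|_{L^1(\gamma)}.$$
Apply this to one coordinate at a time, using Minkowski's integral inequality to move each $L^1$ integral outside the remaining $L^2$ norm. For indicator functions this gives $\mu(A^{+2})\ge\sqrt{\mu(A)}$ in the sup norm.

A set of mass $K^{-L}$ therefore has a $2\lceil\log_2L\rceil$-neighborhood of mass at least $1/K$. At most $K$ such neighborhoods can be disjoint, which proves the first property.

**Property 2.** One of the $K$ summands has mass at least $1/K$. Its normalization $\nu$ satisfies $\nu\le K\mu$, so $\mathrm{KL}(\nu\|\mu)\le\log K$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By Pinsker's inequality, some marginal of $\nu$, say the $i$th, is within total variation $1/(2K)$ of $\gamma$.

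Let $h=\lfloor\log_2\log_2K\rfloor$, so that $F(h)\ge1/K$. Both $\{x_i=0\}$ and $\{x_i\ge h\}$ have $\nu$-probability at least $1/(2K)$. They therefore have mass at least $1/(2K^2)$ in the summand. Their distance is $h$, so $\Delta\ge h$. ∎
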